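\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage{times}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\VC}{\mathrm{VC}}
\newcommand{\Sdim}{\mathfrak{s}_{\emptyset}}
\newcommand{\SDdim}{\mathrm{SDdim}}
\newcommand{\Mopt}{M_{\mathrm{optimal}}}
\newcommand{\Mfull}{M_{\mathrm{full}}}
\newcommand{\cl}{\mathrm{cl}}

\title{A Short Proof of the Tetrachotomy for Self-Directed Apple Tasting}
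\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In self-directed apple tasting, a learner labels $n$ points in an order of its choice and sees a true label only after predicting $1$. \citet{DPR} showed that in the realizable setting the minimax expected number of mistakes is $\Theta(1)$, $O(\log n)\cap\omega(1)$, $\widetilde\Theta(\sqrt n)$ or $\Theta(n)$, and that three combinatorial dimensions decide which. Their proof uses Gilmer's theorem on union-closed families and a characterization of self-directed learning by trees. We give a short proof whose only outside ingredient is Sauer's lemma. The constant and logarithmic cases both follow from one comparison with the full-information game on the same set of points.
\end{abstract}

\section{Introduction}

Suppose you must sort a crate of apples into good and bad, and the only test is a bite. Biting a good apple costs nothing, while biting a bad one or discarding a good one is a mistake. You may take the apples in any order, so you can do all the biting first and discard only at the end. How many bad bites does it take to know the whole crate?

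This is \emph{self-directed apple tasting}, introduced by \citet{DPR}. Formally, the learner receives $n$ points whose labels must fit a concept in a known class $\cH$. It predicts the labels one at a time and gets feedback only on the predictions equal to $1$. The main theorem of \citet{DPR} sorts all classes into four rates, according to which of the VC dimension $\VC(\cH)$, the $\emptyset$-centered star number $\Sdim(\cH)$ and the self-directed dimension $\SDdim(\cH)$ are finite.

We prove that theorem in full, with randomized learners and adaptive adversaries. The proof is simpler in the following ways.
\begin{itemize}
\item \emph{The logarithmic case needs no argument of its own.} The original proof passes to the union closure of $\cH$, computes its VC dimension, and analyzes a greedy learner using the theorem of \citet{Gilmer} on Frankl's conjecture. We use none of this. On every finite set of points $S$, the values of the apple-tasting and full-information games satisfy
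\begin{equation}\label{eq:sandwich}
\tfrac12\,\Mfull(\cH,S)\;\le\; M(\cH,S)\;\le\;\Sdim(\cH)\,\Mfull(\cH,S).
\end{equation}
The constant case is immediate, and the logarithmic case follows from the Halving algorithm.
\item \emph{The upper bound in \eqref{eq:sandwich} is one pass with one rule.} We keep the idea behind the constant case in \citet{DPR}: find the first mistake of a simulated learner in such a way that the bad bites form a star. Their nested searches and case analysis are replaced by a scan in a fixed order.
\item \emph{The $\sqrt n$ upper bound is non-adaptive.} A union bound replaces the pruning and greedy selection.
\item \emph{The lower bounds are direct.} The original $\SDdim$ bound is given as an informal proof, based on the trees of \citet{DH}. Here each lower bound has a complete proof of one paragraph.
\end{itemize}
The whole proof is in Section~\ref{sec:main}. We add two auxiliary results on which it does not depend.
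\begin{itemize}
\item Halving gives $O(\Sdim(\cH)\VC(\cH)\log n)$ mistakes, which is all the tetrachotomy needs. Gilmer's theorem gave the sharper estimate $O(\Sdim(\cH)\log n)$. Section~\ref{sec:linear} recovers this too, by elementary counting.
\item Section~\ref{sec:gap} gives an explicit class with finite $\Sdim$ that forces $\Omega(\log n/\log\log n)$ mistakes. The example of \citet{DPR} was shown to force $\Omega(\log\log n)$.
\end{itemize}

\section{Literature Review}

\textbf{Apple Tasting:} The feedback model is due to \citet{HLL}, who converted full-information learners into apple-tasting learners and proved square-root upper and lower bounds. When the adversary orders the points, \citet{Raman} determined the minimax rates and \citet{CM} treated deterministic learners. The closest work to ours is \citet{DPR}, which contains the only earlier proof of the tetrachotomy that we know. Besides the first-mistake idea, we take from it the repeated star in Theorem~\ref{thm:starlower}.

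\textbf{Self-Directed Learning:} \citet{GS} studied the full-information model, and \citet{DH} characterized its mistake bound. That bound is not controlled by the VC dimension \citep{BEK}, even for intersection-closed classes \citep{Kuhlmann}. Our example shares the recursive plan of Kuhlmann's construction: either label of any point leaves a smaller copy of the problem.

\textbf{The Star Number:} This parameter comes from active learning \citep{HY}, and its centered versions are studied by \citet{Hanneke}. Identifying all labels while paying only for negative answers is the \emph{auditing} problem of \citet{SSS}. Their right-to-left scan for thresholds is a precursor of the scan used here.

\textbf{Other tools:} We use the Halving algorithm \citep[see][]{Littlestone}, the union bound of Occam's razor \citep{BEHW}, and the standard device of random labels against randomized learners \citep[see][]{BPS}. Eating a sample and then extrapolating is also how \citet{DPR} handle oblivious adversaries. Section~\ref{sec:linear} combines minimal spanning sets \citep{HSW}, the sample compression count \citep{LW}, and the method of conditional expectations \citep{ES}. Its phases each infer a constant fraction of the labels, as in \citet{KLMZ}. We prove what we need from each of these ideas.

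\section{Formal Setup and Definitions}

Throughout, $\cH$ is a non-empty class of concepts $h:\X\to\{0,1\}$. A \emph{pool} is a finite multiset $S$ of points of $\X$, and copies of a point count as separate items. We write $\cH|_S$ for the set of labelings of $S$ by $\cH$, and $\V_{x\to y}=\{h\in\V:h(x)=y\}$.

\subsection{The self-directed apple-tasting game}

The learner knows $\cH$ and $S$. The following round is repeated until no items remain.
\begin{enumerate}
\item The learner removes an item $x$ from the pool and predicts $\hat y\in\{0,1\}$.
\item The adversary, who sees $x$ and the earlier items and labels but not $\hat y$, assigns a label $y$.
\item The round is a mistake if $\hat y\ne y$. The learner is shown $y$ only if $\hat y=1$, in which case we say that it \emph{eats} $x$.
\end{enumerate}
Both players may randomize. The labels must always agree with some concept of $\cH$.

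\subsection{Definitions}

\begin{definition}
$M(\cH,S)$ is the infimum over learners of the supremum over adversaries of the expected number of mistakes, and $\Mopt(\cH,n)=\sup_{|S|\le n}M(\cH,S)$.
\end{definition}

All our upper bounds use deterministic learners. Any play of such a learner against an adaptive adversary is also its play against some fixed concept. So in the upper bounds we may fix a \emph{target} $h^*\in\cH|_S$ in advance.

\begin{definition}[VC dimension and $\emptyset$-centered star number]
A finite set $P\subseteq\X$ is \emph{shattered} if $\cH|_P=\{0,1\}^P$. It is a \emph{star} if some concept, the \emph{center}, vanishes on $P$, and every $x\in P$ has a \emph{witness}: a concept that is $1$ at $x$ and vanishes on $P\setminus\{x\}$. The suprema of the sizes of shattered sets and of stars are $\VC(\cH)$ and $\Sdim(\cH)$.
\end{definition}

Shattered sets are stars, so $\VC(\cH)\le\Sdim(\cH)$. Subsets of stars are stars.

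\begin{definition}[Self-directed dimension]
In the \emph{full-information} game, $y$ is shown after every round. For a non-empty class $\V$, let $\Mfull(\V,S)$ be the least worst-case number of mistakes of a deterministic learner in this game, over targets in $\V$. Then $\SDdim(\cH)=\sup_S\Mfull(\cH,S)$.
\end{definition}

We have $\Mfull(\V,\emptyset)=0$, and splitting off the first round gives\footnote{\citet{DPR} take the recursion as the definition. Their version also allows a label with $\V_{x\to y}=\emptyset$ when at least two labelings remain. Such a term is at most $1$, while the value is then at least $1$, so the definitions agree.}
\begin{equation}\label{eq:rec}
\Mfull(\V,S)=\min_{x\in S}\ \min_{\hat y}\ \max_{y:\,\V_{x\to y}\neq\emptyset}\Big(\mathbf 1[\hat y\ne y]+\Mfull(\V_{x\to y},S\setminus\{x\})\Big).
\end{equation}

The following is the only result that we use without proof.

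\begin{proposition}[\citealp{Sauer}]\label{prop:sauer}
If $\VC(\cH)=d<\infty$ and $|S|\le n$, then $\big|\cH|_S\big|\le\sum_{i\le d}\binom ni\le(n+1)^d$.
\end{proposition}

\section{Tetrachotomy in the realizable setting}\label{sec:main}

The following statement combines Theorems 4.1 and 4.2 of \citet{DPR}. A subscript $\cH$ allows constants to depend on the class, and a tilde hides logarithmic factors.

\begin{theorem}\label{thm:main}
Every concept class $\cH$ belongs to exactly one of the following cases, and has the stated rate.
\begin{enumerate}
\item[(i)] If $\VC(\cH)=\infty$, then $\Mopt(\cH,n)\in\Theta(n)$.
\item[(ii)] If $\VC(\cH)<\infty$ and $\Sdim(\cH)=\infty$, then $\Mopt(\cH,n)\in\widetilde\Theta_{\cH}(\sqrt n)$.
\item[(iii)] If $\Sdim(\cH)<\infty$ and $\SDdim(\cH)=\infty$, then $\Mopt(\cH,n)\in O_{\cH}(\log n)\cap\omega_{\cH}(1)$.
\item[(iv)] If $\Sdim(\cH)<\infty$ and $\SDdim(\cH)<\infty$, then $\Mopt(\cH,n)\in\Theta_{\cH}(1)$.\footnote{A class with a single concept has $\Mopt=0$, which is counted as a constant rate.}
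\end{enumerate}
\end{theorem}

Case (i) is immediate. Fair coin labels on a shattered set of size $n$ give $n/2\le\Mopt(\cH,n)\le n$. For the other cases we prove two upper bounds and two lower bounds.

\subsection{Upper Bounds}

\subsubsection{\texorpdfstring{$\VC(\cH)<\infty$}{Finite VC dimension}}

The learner eats a fixed set of items, chosen so that their labels nearly determine all the others.

\begin{theorem}\label{thm:sqrt}
If $\VC(\cH)=d<\infty$, then $\Mopt(\cH,n)\le2\big\lceil\sqrt{2dn\ln(n+1)}\,\big\rceil$.
\end{theorem}

\begin{proof}
The bound is monotone in $n$, so let $|S|=n\ge1$. Put $N=\big|\cH|_S\big|$ and $r=\lceil\sqrt{2n\ln N}\,\rceil$, and draw $r$ items independently and uniformly. Two labelings that differ on more than $r$ items agree on all the draws with probability at most $e^{-r^2/n}\le N^{-2}$. There are fewer than $N^2$ such pairs in $\cH|_S$, so some set of at most $r$ items separates them all. Eat this set, and predict the other items by any concept that fits the answers. Each of the two stages makes at most $r$ mistakes. Now apply Proposition~\ref{prop:sauer}.
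\end{proof}

\subsubsection{\texorpdfstring{$\Sdim(\cH)<\infty$}{Finite star number}}

To \emph{query} an item is to eat it, or to recall its label if it was eaten before. Only a query answered $0$ can be a mistake. Our learner makes queries until it knows the target, and then labels the uneaten items without error.

Let $\V\subseteq\cH|_S$ contain the target. Fix an order $x_1,\dots,x_n$ of $S$ and a guess $g\in\V$. For $h\in\V$, let
\[
f(h)=\min\{i:h(x_i)\ne g(x_i)\},\qquad\text{with } f(g)=\infty.
\]
To find $f(h^*)$, we visit each item once and query it if it could still be the first error of $g$.

\begin{algorithm}[H]
\caption{\textsc{Sweep-and-Eat}$(\V,g,(x_1,\dots,x_n))$}
\begin{algorithmic}[1]
\State List the indices with $g(x_i)=1$ in increasing order, then those with $g(x_i)=0$ in decreasing order
\State $\W\gets\V$
\State \textbf{for} each $i$ in the list: \textbf{if} some $h\in\W$ has $f(h)=i$ \textbf{then}
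\State \hspace{\algorithmicindent} query $x_i$, receive $y$, and set $\W\gets\W_{x_i\to y}$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:sweep}
The answers received by \textnormal{\textsc{Sweep-and-Eat}} determine $f(h^*)$, and at most $\Sdim(\cH)$ of them are $0$.
\end{lemma}

\begin{proof}
The target never leaves $\W$, so $x_{f(h^*)}$ is queried if $f(h^*)<\infty$. Hence $f(h^*)$ is the least index at which an answer contradicts $g$, or $\infty$ if there is none.

Let $P$ be the set of items answered $0$. The target vanishes on $P$. We find a witness for each $x_i\in P$.
\begin{itemize}
\item Suppose $g(x_i)=1$. After this answer every $h\in\W$ has $f(h)\le i$, so no further item with $g=1$ is queried. Thus $P$ contains only one such item, and $g$ is its witness.
\item Suppose $g(x_i)=0$. Take the concept $h$ that caused the query, so that $f(h)=i$ and $h(x_i)=1$. It vanishes on the items of $P$ queried earlier, because it was still in $\W$. The items queried later have smaller indices and have $g=0$, so $h=g=0$ on them.
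\end{itemize}
The witnesses also show that the items of $P$ are distinct points. So $P$ is a star, and $|P|\le\Sdim(\cH)$.
\end{proof}

\begin{theorem}\label{thm:reduction}
If $\Sdim(\cH)=s<\infty$, then $M(\cH,S)\le s\,\Mfull(\cH,S)$ for every pool $S$.
\end{theorem}

\begin{proof}
We show by induction on $k=\Mfull(\V,S)$ that a target in $\V\subseteq\cH|_S$ can be identified with at most $sk$ answers $0$. If $k=0$, then $|\V|=1$ and no query is needed.

Otherwise, take an optimal full-information learner for $\V$. We may assume that each of its predictions fits some concept of $\V$ consistent with the feedback so far, since any other prediction is surely wrong. Simulate this learner, telling it that every prediction is right. This produces an order $x_1,\dots,x_n$ and a labeling $g\in\V$. By Lemma~\ref{lem:sweep}, we find $i=f(h^*)$ with at most $s$ answers $0$.

If $i=\infty$, then $h^*=g$. If not, $h^*$ lies in $\V'=\{h\in\V:f(h)=i\}$. The simulated learner errs in round $i$ on every target in $\V'$. Flipping that one prediction shows that $\Mfull(\V',S)\le k-1$, and induction finishes the proof.
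\end{proof}

The point of stating this for each pool is that it remains useful when $\SDdim(\cH)=\infty$.

\begin{corollary}\label{cor:upper}
If $\Sdim(\cH)<\infty$, then $\Mopt(\cH,n)\le\Sdim(\cH)\cdot\min\{\SDdim(\cH),\ \VC(\cH)\log_2(n+1)\}$.
\end{corollary}

\begin{proof}
By definition, $\Mfull(\cH,S)\le\SDdim(\cH)$. A full-information learner that follows the majority of the consistent labelings loses at least half of them at each mistake, so also $\Mfull(\cH,S)\le\log_2\big|\cH|_S\big|$. Apply Theorem~\ref{thm:reduction} and Proposition~\ref{prop:sauer}.
\end{proof}

\subsection{Lower Bounds}

On a star with repeated points, a learner either eats many bad apples or overlooks many good ones.

\begin{theorem}\label{thm:starlower}
$\Mopt(\cH,n)\ge\frac12\min\{\Sdim(\cH),\lfloor\sqrt n\rfloor\}$.
\end{theorem}

\begin{proof}
Let $r$ be the minimum, and let $S$ consist of $r$ copies of each point of a star of size $r$. Run any learner with the center as target. If it eats at least $r/2$ items in expectation, we are done. Otherwise there is a point $x$ of the star such that, with probability more than $1/2$, no copy of $x$ is eaten. On this event, the learner with the same random choices behaves identically when the target is the witness of $x$, because it receives the same feedback. It then errs on all $r$ copies of $x$.
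\end{proof}

\begin{theorem}\label{thm:fulllower}
$M(\cH,S)\ge\frac12\Mfull(\cH,S)$ for every pool $S$.
\end{theorem}

\begin{proof}
The adversary tracks the value $k=\Mfull(\V,S')$, where $\V$ is the class consistent with its labels so far and $S'$ is the remaining pool. When the learner picks $x$, the adversary assigns a consistent label that does not lower the value, if there is one. If there is none, apply \eqref{eq:rec} to $x$ and each $\hat y\in\{0,1\}$. The maximum is at least $k$, so the label $1-\hat y$ must be consistent and lead to value $k-1$. The adversary then chooses between the two labels by a fair coin, which causes a mistake with probability $1/2$.

The value ends at $0$, and it falls only at coin tosses, by one each time. So every play contains at least $\Mfull(\cH,S)$ tosses.
\end{proof}

\subsection{Concluding the tetrachotomy}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
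Since $\VC(\cH)\le\Sdim(\cH)$, exactly one of the four hypotheses holds. The four rates are also mutually exclusive. Case (i) was proved above.
\begin{itemize}
\item Case (ii) follows from Theorems~\ref{thm:sqrt} and~\ref{thm:starlower}.
\item Corollary~\ref{cor:upper} gives the upper bounds in cases (iii) and (iv).
\item For each integer $k\le\SDdim(\cH)$, some pool $S$ has $\Mfull(\cH,S)\ge k$. By Theorem~\ref{thm:fulllower}, $\Mopt(\cH,n)\ge k/2$ for all $n\ge|S|$. In case (iii), $k$ is arbitrary. In case (iv), we can take $k=1$ unless $|\cH|=1$.\qedhere
\end{itemize}
\end{proof}

\begin{remark}
By \eqref{eq:sandwich}, a class with finite $\Sdim(\cH)$ has $\Mopt(\cH,n)\in\Theta_{\cH}\big(\max_{|S|\le n}\Mfull(\cH,S)\big)$. The exact rate in case (iii) is therefore a question about full-information learning alone.
\end{remark}

\begin{remark}
Together with Theorem~\ref{thm:linear} below, these bounds match each quantitative estimate in Section 4 of \citet{DPR} up to a universal factor. Their numerical constants are better than those of Theorems~\ref{thm:sqrt}, \ref{thm:starlower} and~\ref{thm:linear}.
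\end{remark}

\section{Linear dependence on the star number}\label{sec:linear}

The tetrachotomy is now proved. Here we show that union-closed families are not needed even to remove the factor $\VC(\cH)$ from the logarithmic bound. The learner steers its mistakes toward a sequence of zeros that implies many more zeros.

\begin{theorem}\label{thm:linear}
If $\Sdim(\cH)=s<\infty$, then $\Mopt(\cH,n)\le3s\,(1+\log_{4/3}n)$ for all $n\ge1$.
\end{theorem}

\begin{proof}
If $s=0$ then $|\cH|=1$, so assume $s\ge1$. For a sequence $\sigma$ of items, let $\cl(\sigma)$ be the set of items of $S$ at which every concept vanishing on $\sigma$ also vanishes. Suppose that some concept vanishes on $\sigma$, and take a minimal subsequence on which exactly the same concepts vanish. By minimality each of its entries has a witness, so it is a star. Thus $\cl(\sigma)$ is the closure of at most $s$ entries of $\sigma$.

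The learner works in phases. At the start of a phase, let $T$ be the set of items that have been neither eaten nor marked as zeros, and let $t=|T|\ge1$.

\medskip\noindent\textbf{Counting.}
Call $\sigma\in T^{3s}$ \emph{weak} if $|\cl(\sigma)\cap T|\le t/4$. Some concept vanishes on a weak sequence, since otherwise its closure would be $S$. So some $s$ of its entries determine its closure, and the other $2s$ entries lie in that closure. The number of weak sequences is therefore at most
\[
\binom{3s}{s}\,t^s\,(t/4)^{2s}<(3t/4)^{3s},
\]
where we used $\binom{3s}{s}(1/3)^s(2/3)^{2s}<1$.

\medskip\noindent\textbf{One phase.}
Let $\sigma$ be the sequence of items answered $0$ so far in the phase, and let $w(\sigma)$ be the number of weak sequences that begin with $\sigma$. While $|\sigma|<3s$ and at least $3t/4$ items of $T$ are uneaten, eat an uneaten $x\in T$ that minimizes $w(\sigma x)$. When the loop ends, mark the items of $\cl(\sigma)$ as zeros. This is correct because $h^*$ vanishes on $\sigma$.

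Since $\sum_{x\in T}w(\sigma x)=w(\sigma)$, each answer $0$ divides $w(\sigma)$ by at least $3t/4$. If $|\sigma|$ reaches $3s$, then $w(\sigma)<1$, so $\sigma$ is not weak and more than $t/4$ items of $T$ are marked. Otherwise, more than $t/4$ items of $T$ were eaten.

\medskip\noindent\textbf{All phases.}
Each phase makes at most $3s$ mistakes, and $T$ is empty after at most $1+\log_{4/3}n$ phases. The learner then predicts $0$ on the uneaten items, without error.
\end{proof}

\section{An explicit class in the gap}\label{sec:gap}

\citet{DPR} show that case (iii) occurs by iterating a construction of \citet{Kuhlmann}. Their class has $\Sdim=2$ and forces $\Omega(\log\log n)$ mistakes. The following class can be checked directly and comes closer to the upper bound.

\begin{theorem}\label{thm:gap}
There is a class $\cH$ with $\Sdim(\cH)\le4$, $\SDdim(\cH)=\infty$ and $\Mopt(\cH,n)\in\Omega(\log n/\log\log n)$.
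\end{theorem}

\begin{proof}
Let $\X_m$ be the set of permutations of $\{1,\dots,m\}$, written as words $x=x_1\cdots x_m$, and let $\X=\bigcup_{m\ge3}\X_m$. For $u,x\in\X_m$, let $\ell_u(x)$ be the position in $u$ of the letter $x_m$. Set $h_u(x)=0$ if $x$ and $u$ agree at all positions before $\ell_u(x)$, and set $h_u=1$ everywhere else on $\X$. Let $\cH=\{h_u:u\in\X\}$.

\medskip\noindent\textbf{The star number.}
A star with center $h_v$ lies in the set $\X_m$ that contains $v$. We show that its words have at most two different last letters, and that at most two words share a last letter.

Suppose that three of its words $x,y,z$, in lexicographic order, share a last letter. If $h_u$ vanishes at $x$ and $z$, then both begin with the part of $u$ before that letter, and hence so does $y$. So $y$ has no witness, a contradiction.

Next, observe that if $h_u$ vanishes at words $y,z$ with different last letters, then they first differ at position $j=\min\{\ell_u(y),\ell_u(z)\}$, and they agree with $u$ before $j$. Indeed, if $j=\ell_u(y)<\ell_u(z)$, then $z_j=u_j=y_m\ne y_j$. Now suppose that the star contains $x,y,z$ with $\ell_v(x)<\ell_v(y)<\ell_v(z)$. If $h_u$ vanishes at $y$ and $z$, the observation applied to $u$ and to $v$ shows that $u$ and $v$ agree before position $\ell_v(y)$. Hence $h_u(x)=h_v(x)=0$. So $x$ has no witness, again a contradiction.

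\medskip\noindent\textbf{The adversary.}
Present the pool $\X_m$. The adversary keeps a prefix $p$, initially empty, such that no labeled word begins with $p$, and $h_u$ fits all labels so far for every $u\in\X_m$ extending $p$. Let the learner pick $x$ while $j=|p|\le m-3$.
\begin{itemize}
\item If $x$ does not begin with $p$, then all these $h_u$ agree at $x$. Their value is determined by $p$ if $x_m$ occurs in $p$, and it is $1$ otherwise. Assign that label.
\item If $x$ begins with $p$, toss a fair coin. Either append $x_m$ to $p$ and assign $0$, or append $x_{j+2}$ to $p$ and assign $1$.
\end{itemize}
Both properties of $p$ are preserved, because $x_{j+1}$, $x_{j+2}$ and $x_m$ are distinct. By the first property, the pool cannot run out before $|p|=m-2$. From then on, the adversary follows a fixed $h_u$ with $u$ extending $p$.

There are $m-2$ tosses, so every learner makes at least $(m-2)/2$ mistakes in expectation, even with full information. Hence $\SDdim(\cH)=\infty$. Taking the largest $m$ with $m!\le n$ gives the bound on $\Mopt(\cH,n)$.
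\end{proof}

\section{AI Disclosure}

The text and proofs of this paper were produced by an AI model, Claude. The proofs have not been refereed or machine-checked.

\section{Conclusion and Future Work}

The tetrachotomy follows from a union bound, a lower bound on a repeated star, and the comparison \eqref{eq:sandwich} with full information. Together with Halving and Sauer's lemma, these determine all four rates.

By Corollary~\ref{cor:upper} and Theorem~\ref{thm:gap}, the fastest growth possible in case (iii) lies between $\log n/\log\log n$ and $\log n$. Does some class with finite $\Sdim$ force $\Omega(\log n)$ mistakes? We also leave open the question of \citet{DPR} about the factor $\sqrt{\log n}$ in case (ii).

\begin{thebibliography}{99}

\bibitem[Ben-David et~al.(1995)]{BEK}
S.~Ben-David, N.~Eiron, and E.~Kushilevitz. On self-directed learning. In \emph{COLT}, pages 136--143, 1995.

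\bibitem[Ben-David et~al.(2009)]{BPS}
S.~Ben-David, D.~P\'al, and S.~Shalev-Shwartz. Agnostic online learning. In \emph{COLT}, 2009.

\bibitem[Blumer et~al.(1987)]{BEHW}
A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth. Occam's razor. \emph{Information Processing Letters}, 24(6):377--380, 1987.

\bibitem[Chase and Mehalel(2025)]{CM}
Z.~Chase and I.~Mehalel. Deterministic apple tasting. arXiv:2410.10404, 2025.

\bibitem[Devale et~al.(2026)]{DPR}
T.~Devale, R.~Phillips, and A.~Ramaswami. Self-directed apple tasting. arXiv:2611.06677, 2026.

\bibitem[Devulapalli and Hanneke(2024)]{DH}
P.~Devulapalli and S.~Hanneke. The dimension of self-directed learning. In \emph{ALT}, pages 544--573, 2024.

\bibitem[Erd\H{o}s and Selfridge(1973)]{ES}
P.~Erd\H{o}s and J.~L. Selfridge. On a combinatorial game. \emph{Journal of Combinatorial Theory, Series A}, 14:298--301, 1973.

\bibitem[Gilmer(2022)]{Gilmer}
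J.~Gilmer. A constant lower bound for the union-closed sets conjecture. arXiv:2211.09055, 2022.

\bibitem[Goldman and Sloan(1994)]{GS}
S.~A. Goldman and R.~H. Sloan. The power of self-directed learning. \emph{Machine Learning}, 14(3):271--294, 1994.

\bibitem[Hanneke(2024)]{Hanneke}
S.~Hanneke. The star number and eluder dimension: Elementary observations about the dimensions of disagreement. In \emph{COLT}, pages 2308--2359, 2024.

\bibitem[Hanneke and Yang(2015)]{HY}
S.~Hanneke and L.~Yang. Minimax analysis of active learning. \emph{Journal of Machine Learning Research}, 16:3487--3602, 2015.

\bibitem[Helmbold et~al.(1990)]{HSW}
D.~Helmbold, R.~Sloan, and M.~K. Warmuth. Learning nested differences of intersection-closed concept classes. \emph{Machine Learning}, 5:165--196, 1990.

\bibitem[Helmbold et~al.(2000)]{HLL}
D.~P. Helmbold, N.~Littlestone, and P.~M. Long. Apple tasting. \emph{Information and Computation}, 161(2):85--139, 2000.

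\bibitem[Kane et~al.(2017)]{KLMZ}
D.~M. Kane, S.~Lovett, S.~Moran, and J.~Zhang. Active classification with comparison queries. arXiv:1704.03564, 2017.

\bibitem[Kuhlmann(1999)]{Kuhlmann}
C.~Kuhlmann. On teaching and learning intersection-closed concept classes. In \emph{EuroCOLT}, pages 168--182, 1999.

\bibitem[Littlestone(1988)]{Littlestone}
N.~Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. \emph{Machine Learning}, 2(4):285--318, 1988.

\bibitem[Littlestone and Warmuth(1986)]{LW}
N.~Littlestone and M.~K. Warmuth. Relating data compression and learnability. Manuscript, 1986.

\bibitem[Raman et~al.(2024)]{Raman}
V.~Raman, U.~Subedi, A.~Raman, and A.~Tewari. Apple tasting: Combinatorial dimensions and minimax rates. In \emph{COLT}, pages 4358--4380, 2024.

\bibitem[Sabato et~al.(2013)]{SSS}
S.~Sabato, A.~Sarwate, and N.~Srebro. Auditing: Active learning with outcome-dependent query costs. arXiv:1306.2347, 2013.

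\bibitem[Sauer(1972)]{Sauer}
N.~Sauer. On the density of families of sets. \emph{Journal of Combinatorial Theory, Series A}, 13:145--147, 1972.

\end{thebibliography}

\end{document}
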